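# Decoding Reed-Solomon Codes of Higher Dimension from Few Unordered Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhvi's decoder for the two-dimensional Reed-Solomon (RS) code of Con, Shpilka and Tamo reads three symbols, whatever the block length $n$, and ignores their order. We ask how many symbols the same evaluation points need in dimension $k$. In characteristic greater than $2k-2$, we show that any $(2k-2)(2k-3)+1$ unordered symbols suffice. For every $k\ge2$, this number is tight for infinitely many instances of the construction. We then show that $O_\varepsilon(k^{1+\varepsilon})$ symbols suffice for a related explicit evaluation set, over a field of size $n^{O(1/\varepsilon)}$ and characteristic at least $n$. Both decoders tolerate one insertion per additional surviving symbol. They find the message in expected time polynomial in $k$, the received length and the bit length of a symbol.

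## I. Introduction

A receiver facing insertions and deletions (ins-del errors) does not know which coordinate produced which symbol. If the channel also permutes the symbols, then only their multiset is informative. This happens, for example, when a secret must be rebuilt from unlabelled Shamir shares [5]. Linear codes pay for the missing positions even when the order is preserved.

**Theorem 1** (Half-Singleton bound [2, Corollary 5.2]). *A linear $[n,k]$ code with $n\ge 2k-1$ corrects no more than $n-2k+1$ ins-del errors.*

**Definition 1** (Reed-Solomon codes). Given distinct elements $\alpha_1,\dots,\alpha_n$ of a finite field $K$, the $[n,k]$ RS code consists of the words $c_f=(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in K[X]$ and $\deg f<k$.

For $k=2$, Con, Shpilka and Tamo [4] met the bound with the points $\delta+\delta^2\gamma$, where $\delta\in\mathbb F_q^*$ and $\gamma$ has degree three over $\mathbb F_q$. Singhvi [1] showed that three symbols of this code reveal their own positions, and hence the message, after a constant number of field operations. That decoder inverts the ratio $(y_1-y_2)/(y_2-y_3)$, which does not depend on the nonconstant message. For $k>2$ the ratio does depend on the message, but the evaluation points still define a code.

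All running times below are expected running times of algorithms whose output is always correct. As in [1], a lookup in the table of evaluation points counts as one operation.

**Scope of this work.** We keep the points $\delta+\delta^2\gamma$ and raise the dimension. Does a number of symbols independent of $n$ still determine the message? If so, what is that number, and can the message be found as quickly?

**Theorem 2** (Informal). *Let $k\ge2$, and let the characteristic exceed $2k-2$. The $[n,k]$ RS code over $\mathbb F_{q^3}$ on the points $\delta+\delta^2\gamma$ can be decoded from any $(2k-2)(2k-3)+1$ of its symbols, in any order, in time $\mathrm{poly}(k,\log q)$. For every $k$ there are infinitely many primes $q$ for which, with a suitable $\gamma$ and evaluation vector, one symbol fewer is not enough.*

The thresholds for $k=2,3,4$ are $3,13,31$. The quadratic growth can be avoided. Formally, $\delta+\delta^2\gamma$ is the beginning of the geometric series for $\delta/(1-\delta\gamma)=1/(\delta^{-1}-\gamma)$. We use the whole series, and give $\gamma$ a larger constant degree.

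**Theorem 3** (Informal). *For every fixed $\varepsilon\in(0,1)$ and every $n$ there are $n$ explicit evaluation points, in a field $K$ of size $n^{O(1/\varepsilon)}$ and characteristic at least $n$, with the following property for all $k$. The $[n,k]$ RS code can be decoded from any $O_\varepsilon(k^{1+\varepsilon})$ of its symbols, in any order, in time $\mathrm{poly}(k,\log n)$, provided it has that many symbols. Moreover, given a set $S\subseteq K$, one can list in polynomial time all codewords with at least $C_\varepsilon\big(\sqrt{|S|k^{1+\varepsilon}}+k^{1+\varepsilon}\big)$ entries in $S$.*

In both theorems, if $L$ is the stated number of symbols, the decoder corrects any permutation followed by $n-L$ ins-del errors in polynomial time. We do not reach the half-Singleton bound for $k\ge3$. Over fields of polynomial size, Theorem 3 allows dimension about $n^{1/(1+\varepsilon)}$, so the rate is not constant.

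**Outline.** Section II discusses earlier work, and Section III collects the tools. Section IV contains the two decoders and the proofs of Theorems 2 and 3. Section V lists open problems.

## II. Related Works

### A. Decoding RS Codes with Known Positions

The algorithm of Guruswami and Sudan [13] takes $m$ pairs (position, symbol) and finds all codewords consistent with more than $\sqrt{m(k-1)}$ of them. We reuse its interpolation step. For $|S|\ge k$, Theorem 3 comes within a factor $O_\varepsilon(k^{\varepsilon})$ of that agreement without being given any positions.

Three other ideas are borrowed. Guruswami and Xing [14] interpolate through the Frobenius conjugates of the received symbols. The Wronskian count in Lemma 7 is the one behind the subspace designs of Guruswami and Kopparty [15], and Forbes and Guruswami [16] turned such designs into dimension growth. Finally, recovering hidden evaluation points or a hidden curve, in particular from products of codewords, is a theme of code-based cryptanalysis [17]–[19]. Our additional task is to prove that the products grow for every nonconstant message, and to cope with inserted symbols.

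### B. RS Codes against Ins-Del Errors

RS codes can attain Theorem 1 [3], even under permutations [5]. The explicit codes of these works use fields of size $n^{k^{O(k)}}$. Random RS codes approach the bound over fields of linear size [6]. Under permutations they approach it over fields of polynomial size [7]. Li [12] proved that $k+1$ symbols can suffice for a list size independent of $n$. These results do not supply efficient decoders for growing $k$.

For general $k$, Banerjee et al. [10] decode $t$ errors in polynomial time when $tk=O(n)$. Fan, Kuijper and Zhu [11] reach the unique decoding radius in time $O(n^{k+3})$. For $k=2$, Zhang et al. [7] extended the decoder of [1] to insertions and permutations.

Two recent constructions are close to ours. Qiu et al. [8] use the points $1/(\delta-\gamma)$, with $\gamma$ cubic, for $k=2$. Liu, Tang and Zhou [9] use Bézout's theorem over square fields to construct good orderings of full-length RS codes of general dimension. There the ordering is essential, since $f(X)$ and $f(X+1)$ have the same multiset of values on a whole field. For growing $k$, we know of no published explicit RS code over a field of polynomial size that withstands permutations together with deletions.

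## III. Notations and Preliminaries

Throughout, $k\ge2$, $K=\mathbb F_{q^M}$ has characteristic $p$, and $\mathbb F$ is its algebraic closure. The received word $y$ has length $m$.

**Definition 2.** The *overlap* $\mathrm{ov}(u,v)$ of two words is the size of the intersection of their multisets of symbols.

For example, $\mathrm{ov}(\texttt{1123},\texttt{3151})=3$. A common subsequence is never longer than the overlap.

A permutation and at most $t$ ins-del errors can turn $c\in K^n$ into $y$ exactly when $n+m-2\,\mathrm{ov}(c,y)\le t$. For $t=n-L$ this reads

$$s:=\mathrm{ov}(c,y)\ \ge\ \frac{m+L}{2}.\tag{1}$$

Since $s\le m$, condition (1) implies $s\ge L$. It also implies $m\le2s$ and $s^2\ge mL$.

**Lemma 1.** *If distinct codewords have overlap less than $L$, then at most one codeword satisfies (1).*

*Proof.* Counting symbol by symbol gives $\mathrm{ov}(c,c')\ge \mathrm{ov}(c,y)+\mathrm{ov}(c',y)-m$. ∎

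For a polynomial $h=h_ex^e+h_{e-1}x^{e-1}+\cdots$ of degree $0<e<p$, let $z(h)=-h_{e-1}/(eh_e)$ be the mean of its roots. Comparing the top two coefficients gives

$$z\big(h(ax+b)\big)=\frac{z(h)-b}{a},\qquad\text{and}\qquad z(h)=z(w)\ \text{ if } h\in\mathbb F[w],\ w\in\mathbb F[x],\ \deg w\ge2.\tag{2}$$

We use three standard algorithms.

1. Polynomials over $K$ in at most three variables can be factored, and tested for absolute irreducibility, in time polynomial in the degree and $\log|K|$ [20].
2. In the function field of an absolutely irreducible plane curve over $K$, pole divisors and bases of Riemann-Roch spaces can be computed in time polynomial in the degree of the curve, the size of the function or divisor, and $\log|K|$ [21], [22].
3. For $m$ points of $K^M$, the reduced Gröbner basis of their ideal in a degree-compatible order can be computed with $\mathrm{poly}(m,M)$ field operations. It has at most $Mm$ elements, each of degree at most $m$ and with at most $m+1$ terms [23].

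**Lemma 2.** *There is a polynomial-time procedure* Param, *defined on irreducible $Q\in K[U,V]$, with the following property. Suppose $Q(A_1,A_2)=0$, where $K(A_1,A_2)=K(x)$ and $A_1$ has a single pole on $\mathbb P^1(\mathbb F)$. Then* Param *returns $u\in K[T]$ and $v\in K(T)$ such that $(A_1,A_2)=(u(\mu),v(\mu))$ for some $\mu\in K(x)$ of degree one with the same pole as $A_1$.*

*Proof.* Check that $Q$ is absolutely irreducible, that $U$ has a single pole $P$ in its function field, that $\deg P=1$, and that the Riemann-Roch space of $P$ has dimension two. Report failure otherwise. A nonconstant element $T$ of that space generates the function field. Express $U$ and $V$ as rational functions of $T$, of degree at most $\deg Q$, by linear algebra. ∎

The next lemma is the interpolation step of [13].

**Lemma 3.** *Let $w_1,w_2,w$ be positive integers and let $S$ be a nonempty finite set. The following can be computed in time polynomial in these integers, $|S|$ and $\log|K|$.*

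*(a) For $S\subseteq K^2$: a nonzero $Q\in K[U,V]$ such that $Q(A_1,A_2)=0$ for all polynomials with $\deg A_i\le w_i$ and $(A_1(x),A_2(x))\in S$ for more than $\sqrt{w_1w_2|S|}$ values of $x$.*

*(b) For $S\subseteq K^3\setminus\{0\}$: a nonzero ternary form $Q$ such that $Q(A)=0$ for all triples $A$ of polynomials of degree at most $w$ for which $A(x)$ is a nonzero multiple of an element of $S$ for more than $w\sqrt{|S|}$ values of $x$.*

*Proof.* (a) Let $s_0$ be the least integer above $\sqrt{w_1w_2|S|}$. Put $\nu=(s_0+1)^2$ and $\Omega=\nu s_0-1$. At least $\Omega^2/(2w_1w_2)$ monomials have $(w_1,w_2)$-weighted degree at most $\Omega$. Vanishing to order $\nu$ on $S$ imposes $|S|\nu(\nu+1)/2$ linear conditions. Since $\Omega^2>(s_0^2-1)\nu(\nu+1)$, there is a nonzero solution $Q$. Then $Q(A_1,A_2)$ has degree at most $\Omega$ and at least $\nu s_0$ zeros with multiplicity, so it is zero.

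(b) Apply the same count in $\mathbb P^2$, with $w_1=w_2=w$, to forms of degree $\lfloor\Omega/w\rfloor$. ∎

### A. The Curve of a Codeword

Both of our evaluation sets have the form $\alpha_\delta=\varphi(\delta)$, where $\varphi\in K(x)$ and $\delta$ ranges over a set $\mathcal A\subseteq\mathbb F_q$. For $\eta\in K$, put

$$\iota(\eta)=(\eta,\eta^q,\dots,\eta^{q^{M-1}})\in K^M.$$

**Definition 3.** For a message $f$, let $F_1=f\circ\varphi$. Obtain $F_j$ by raising the coefficients of $F_1$ to the power $q^{j-1}$. We call $F=(F_1,\dots,F_M)$ the *curve* of $f$.

Since $\delta^q=\delta$, we have

$$\iota\big(f(\alpha_\delta)\big)=F(\delta)\qquad(\delta\in\mathcal A).\tag{3}$$

Thus every surviving symbol gives a point of this curve, even when its position is unknown. We write $G$ for the curve of a second message $g$.

For a nonconstant candidate $f$, one computes $\mathrm{ov}(c_f,y)$ by finding the roots of $F_1=\eta$ for each received symbol $\eta$ and looking them up in $\mathcal A$. Testing (1) therefore takes time $\mathrm{poly}(m,k,\log|K|)$.

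## IV. Our Decoding Algorithms

Both decoders find the equation relating $F_1$ and $F_2$, parametrize it, and then identify the one parameter that comes from a message. In both, a branch is abandoned whenever one of its steps cannot be carried out.

### A. Decoding from Quadratically Many Symbols

**Construction 1** (The points of [4]). Let $p>d:=2k-2$ and $M=3$. Let $\gamma$ have degree three over $\mathbb F_q$, and let $\mathcal A\subseteq\mathbb F_q^*$ have size $n$. Take the $[n,k]$ RS code on the points $\alpha_\delta=\delta+\delta^2\gamma$, $\delta\in\mathcal A$, in any order.

Put $\theta_1=-1/(2\gamma)$, $\theta_2=\theta_1^q$ and $\theta_3=\theta_1^{q^2}$. These are distinct. Since $x+\gamma x^2=\gamma(x-\theta_1)^2-\gamma\theta_1^2$, each $F_j$ is a polynomial in $(x-\theta_j)^2$, of degree at most $d$ in $x$. By (2), $z(F_j)=\theta_j$ for every nonconstant $f$. This identity holds independently of the message, and it takes over the role of the ratio in [1].

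**Lemma 4.** *Let $f$ and $g$ be nonconstant.*

*(a) $K(F_1,F_2)=K(x)$.*

*(b) If $(F_1,F_2)$ and $(G_1,G_2)$ satisfy the same irreducible equation, then $f=g$.*

*(c) Suppose $\lambda\cdot F$ is constant for some nonzero $\lambda\in\mathbb F^3$. Then $\lambda$ is unique up to scaling and has no zero entry. Moreover, $\deg(F_2-\kappa(\lambda)F_1)\le d-1$, where*
$$\kappa(\lambda)=\frac{\lambda_1(\theta_3-\theta_1)}{\lambda_2(\theta_2-\theta_3)}.$$

*Proof.* (a) By the polynomial form of Lüroth's theorem, $K(F_1,F_2)=K(w)$ for a polynomial $w$ with $F_1,F_2\in K[w]$. If $\deg w\ge2$, then (2) gives $\theta_1=z(w)=\theta_2$, which is false.

(b) By (a), the two parametrizations differ by a Möbius map, and this map fixes $\infty$. So $G_j=F_j(ax+b)$ for $j=1,2$. By (2), $ax+b$ fixes $\theta_1$ and $\theta_2$, so it is the identity.

(c) The $F_j$ have a common degree, which is at least two. Let $a_j\ne0$ be their leading coefficients. The top two coefficients of $\lambda\cdot F$ give $\sum_j\lambda_ja_j=\sum_j\lambda_ja_j\theta_j=0$. Hence $(\lambda_ja_j)_j$ is a nonzero multiple of $(\theta_2-\theta_3,\ \theta_3-\theta_1,\ \theta_1-\theta_2)$. This determines $\lambda$ up to scaling and gives $a_2/a_1=\kappa(\lambda)$. ∎

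**Lemma 5.** *Distinct codewords of Construction 1 have overlap at most $d(d-1)$.*

*Proof.* If one message is constant, the overlap is at most $k-1$. Otherwise put $H_j=F_j(x)-G_j(x')$. By (3), the overlap is at most the number of common zeros of $H_1,H_2,H_3$. The polynomials $H_1$ and $H_2$ are coprime: a common factor would give the two plane curves infinitely many common points, contradicting Lemma 4(b).

We claim that some nonzero linear combination $H$ of the $H_j$ has degree at most $d-1$. Choose $\lambda\ne0$ so that $x^d$ and $x'^d$ do not occur in $\sum_j\lambda_jH_j$. If this sum is nonzero, take it as $H$. If it is zero, then $\lambda\cdot F$ and $\lambda\cdot G$ are constant, and Lemma 4(c) allows $H=H_2-\kappa(\lambda)H_1$.

An irreducible factor of $H$ divides $H_1+\tau H_2$ for at most one $\tau\in\mathbb F$. So $H$ is coprime to some $H_1+\tau H_2$, and Bézout's theorem gives at most $d(d-1)$ common zeros. ∎

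The bound is attained by two messages whose curves lie in a common plane.

**Lemma 6.** *Fix $k\ge2$ and put $N=d(d-1)$. For infinitely many primes $q$ there is a $\gamma$ such that, for every $n$ with $2N\le n<q$, some evaluation vector in Construction 1 has two distinct codewords with a common subsequence of length $N$.*

*Proof.* We build the example in characteristic zero and then reduce it.

*Step 1: a planar curve.* Let $\ell>d+1$ be a large prime, let $c^3=\ell$, and let $\partial$ denote differentiation in $x$. Write

$$\exp(c\partial)=a_0+ca_1+c^2a_2,\qquad a_i=\sum_{r\ge0}\frac{\ell^r\partial^{3r+i}}{(3r+i)!}.$$

Only terms of order at most $d+1$ will matter, and these are $\ell$-integral. With $\mathbf a=(a_2,a_1,a_0)$, define by a cross product

$$(\pi_0,\pi_1,\pi_2)=\frac{\mathbf a(\partial)\times\mathbf a(-\partial)}{2\partial}.$$

The $\pi_i$ are even power series in $\partial$, and $a_2\pi_0+a_1\pi_1+a_0\pi_2=0$. Hence $P=(\pi_0+c\pi_1+c^2\pi_2)\,x^d$ is an even polynomial, and $P(x+c)=\exp(c\partial)P$ has no $c^2$-component. That is,

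$$P(x+c)=U(x)+cV(x),\qquad U,V\in\mathbb Q[x].$$

Here $\deg U\le d$ and $V=(a_1\pi_0+a_0\pi_1+\ell a_2\pi_2)\,x^d$. Since $a_1$, $a_2$ and $\pi_1$ have no constant term, $\deg V\le d-1$. Modulo $\ell$ we have $\mathbf a\equiv(\partial^2/2,\partial,1)$ and $(\pi_0,\pi_1,\pi_2)\equiv(1,0,-\partial^2/2)$. Therefore $U\equiv x^d$ and $V\equiv dx^{d-1}$.

*Step 2: many intersections.* Consider the system

$$U(x)=2U(x')+1,\qquad V(x)=2V(x').\tag{4}$$

Its reduction modulo $\ell$ is $x^d=2x'^d+1$, $x^{d-1}=2x'^{d-1}$. Over $\overline{\mathbb Q}$, this simpler system has the $N$ solutions

$$x=\zeta x',\qquad \zeta^{d-1}=2,\qquad x'^d=\frac1{2(\zeta-1)},\qquad x^d=\frac{\zeta}{\zeta-1}.$$

Their first coordinates are distinct and nonzero, and so are their second coordinates. If a first coordinate for $\zeta$ equalled a second coordinate for $\zeta'$, then $\zeta(3-2\zeta')=1$. This is impossible, because the algebraic integer $\zeta$ is not a unit. The Jacobian $2d(d-1)(xx')^{d-2}(x'-x)$ is nonzero at each solution.

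For large $\ell$, these properties persist over $\overline{\mathbb F}_\ell$. By Hensel's lemma, (4) has $N$ nonsingular solutions $(x_i,x_i')$ in an unramified extension of $\mathbb Q_\ell$, and their $2N$ coordinates are distinct and nonzero. By Bézout's theorem, (4) has no other isolated solutions. The coordinates therefore generate a Galois number field $E$ that is unramified at $\ell$.

*Step 3: reduction.* The polynomial $X^3-\ell$ is Eisenstein at the primes of $E$ above $\ell$, so it is irreducible over $E$. Some automorphism of its splitting field over $E$ thus permutes its roots cyclically. By Chebotarev's theorem, infinitely many primes $q$ split completely in $E$ and leave $X^3-\ell$ irreducible.

For all but finitely many such $q$, the $2N$ coordinates reduce to distinct elements of $\mathbb F_q^*$, and $c$ reduces to an element of degree three. Put $\gamma=1/(2c)$. Since $P$ is even of degree $d$, we have $P(x+c)=f(x+\gamma x^2)$ with $\deg f=k-1$. Let $g=2f+1\ne f$. By (4), $f(\alpha_{x_i})=g(\alpha_{x_i'})$ for all $i$. Now take any ordered set $\mathcal A$ that begins with $x_1,\dots,x_N,x_1',\dots,x_N'$. ∎

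We turn to decoding. Applying Lemma 3(a) directly to $(F_1,F_2)$ would require $L>d^2$. To reach $L=d(d-1)+1$, we project the curve from a received point, which lowers its degree to $d-1$. Two such projections identify the curve unless it is planar. In the planar case, Lemma 4(c) lowers the degree of one coordinate.

> **Algorithm 1.** *Input:* a word $y\in K^m$. Let $S=\{\iota(y_1),\dots,\iota(y_m)\}$ and $L=d(d-1)+1$.
>
> 1. For each $P\in S$, apply Lemma 3(b) with $w=d-1$ to $\{P'-P:P'\in S,\ P'\ne P\}$, obtaining $Q_P$. Collect the irreducible factors of all the $Q_P(Y-P)$, up to scalars, in a set $\mathcal Q\subset K[Y_1,Y_2,Y_3]$.
> 2. Record every member of $\mathcal Q$ that does not involve $Y_3$. For every two distinct remaining members, record their resultant in $Y_3$.
> 3. For each linear member $\lambda\cdot Y+\lambda_0$ of $\mathcal Q$, put $\kappa=\kappa(\lambda)$. Apply Lemma 3(a) with weights $(d,d-1)$ to $\{(P_1,P_2-\kappa P_1):P\in S\}$, obtaining $Q$. Record $Q(Y_1,Y_2-\kappa Y_1)$.
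> 4. Run Param on each irreducible factor of each recorded polynomial. When it returns polynomials $u,v$, solve $z(u)=a\theta_1+b$ and $z(v)=a\theta_2+b$ for $a,b$. Then solve $f(x+\gamma x^2)=u(ax+b)$ for a candidate $f$ of degree less than $k$.
> 5. Add the constants $y_1,\dots,y_m$ to the candidates. Return a candidate satisfying (1).

**Theorem 2** (Formal). *Let $L=(2k-2)(2k-3)+1\le n$. For every code of Construction 1, Algorithm 1 recovers the message after any permutation and at most $n-L$ ins-del errors, in time $\mathrm{poly}(m,k,\log q)$. For every $k\ge2$, there are infinitely many primes $q$ for which some code of Construction 1, with $n=q-1$, cannot correct $n-L+1$ deletions.*

*Proof.* The last claim is Lemma 6, and the time bound follows from Section III. By Lemmas 1 and 5, it remains to show that the transmitted $f$ is a candidate. Step 5 covers constants, so assume that $f$ is nonconstant. A symbol then occurs at most $k-1$ times in $c_f$. Since $s\ge L>k-1$, at least two different symbols are common to $c_f$ and $y$.

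Let $P=F(\delta)\in S$ come from such a symbol, and suppose that this symbol contributes $\nu\le k-1$ to the overlap. The triple $(F-P)/(x-\delta)$ has degree at most $d-1$. At $s-\nu$ or more values of $x$, it is a nonzero multiple of one of the at most $m-\nu$ vectors used in Step 1. By (1), $2(s-\nu)\ge(m-\nu)+(L-\nu)$, so

$$(s-\nu)^2\ge(m-\nu)(L-\nu)>(m-\nu)(d-1)^2.$$

Lemma 3(b) gives $Q_P(F-P)=0$. Hence some member of $\mathcal Q$ vanishes on $F$ and is homogeneous in $Y-P$. Take such a member for each of two different points $P$ and $P'$.

**Case I: the two members are different.** They are coprime, so Step 2 records a nonzero polynomial vanishing on $(F_1,F_2)$.

**Case II: they are the same polynomial $Q$.** Composing a dilation about $P$ with the inverse dilation about $P'$ shows that $Q$ is invariant under translations along $P'-P$. So $Q$ is a form in two affine-linear functions, and it splits into linear factors over $\mathbb F$. One factor vanishes on $F$. By Lemma 4(c) it defines the only plane containing $F$, so it is defined over $K$ up to a scalar. Since $Q$ is irreducible over $K$, it is linear.

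For the corresponding $\kappa$, the polynomials $F_1$ and $F_2-\kappa F_1$ have degrees at most $d$ and $d-1$. As $s^2\ge mL>md(d-1)$, Step 3 records a nonzero polynomial vanishing on $(F_1,F_2)$.

In both cases, Step 4 meets the irreducible equation of $(F_1,F_2)$. By Lemmas 2 and 4(a), it obtains $u,v$ with $F_1=u(ax+b)$ and $F_2=v(ax+b)$ for some $a,b$. By (2), these are the values that Step 4 computes. So $f$ is a candidate. ∎

If there are no insertions, the decoder may discard all but $L$ symbols. It then finds the message in time $\mathrm{poly}(k,\log q)$, and the codeword after $O(nk)$ further field operations. This extends the linear-time result of [1] to every fixed dimension.

### B. Decoding from Nearly Linearly Many Symbols

**Construction 2.** Let $q=p\ge n$ be prime, let $M\ge6$, and let $\gamma$ have degree $M$ over $\mathbb F_p$. Take the $[n,k]$ RS code on the points $\alpha_\delta=1/(\delta-\gamma)$, $\delta\in\mathcal A=\{1,\dots,n\}$.

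With $p\le2n$, the code can be constructed deterministically in time $\mathrm{poly}(n,M)$ [24]. In this subsection, put

$$\theta_j=\gamma^{p^{j-1}},\qquad D=2\log_2(8k)\,(kM)^{M/(M-5)}.$$

We assume $p>D$. Otherwise $n\le D$, and the claims of Theorem 3 below are trivial or vacuous.

Fix a message $f$ of degree $e$, with $1\le e<k$. The function $F_j$ has exactly one pole, at $\theta_j$, of order $e$. Therefore, for $Q\in\mathbb F[Y_1,\dots,Y_M]$,

$$Q(F)=0\quad\text{or}\quad Q(F)\text{ has at most }Me\deg Q\text{ zeros.}\tag{5}$$

The key fact is that polynomials of low degree in $F$ span a large space, whatever $f$ is. Indeed, a space of functions cannot vanish unusually deeply at all the $\theta_j$. At a point where it does not, multiplication by a small power of $F_j$ creates many new pole orders.

**Lemma 7.** *There are an integer $r\ge1$ with $er\le2(eM)^{M/(M-5)}$, a space $Z$ of functions $Q(F)$ with $\deg Q\le r$, and a nonzero polynomial $\Pi$, such that $\Pi Z\subseteq\mathbb F[x]_{\le er}$ and $2\dim Z>er+e+1$.*

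*Proof.* We maintain integers $a_1,\dots,a_M\ge0$ and a subspace $Z$ of the span of the monomials $\prod_jF_j^{b_j}$ with $0\le b_j\le a_j$. Put

$$r=\sum_ja_j,\qquad \Pi=\prod_j(x-\theta_j)^{ea_j},\qquad h=\dim Z,\qquad \eta=er+1-h.$$

Then $\Pi Z$ is a subspace of $\mathbb F[x]_{\le er}$ of codimension $\eta$. We start with all $a_j=0$ and $Z=\mathbb F$. We stop as soon as $h>\eta+e$, which is the required inequality. We maintain the invariant

$$\eta+\frac{eM}2\le\frac{eM}{2}\,h^{5/M}.\tag{6}$$

Put $H=(eM/2)^{M/(M-5)}$. If we have not stopped, then $h\le\eta+eM/2$. So (6) gives $h\le H$, and then $\eta+eM/2\le H$. In particular, $er<2H<p$.

*Choosing a pole.* Take a basis of $\Pi Z$ with distinct degrees. The leading coefficient of its Wronskian is a nonzero multiple of the Vandermonde determinant of these degrees. This is nonzero because the degrees are less than $p$. The Wronskian has degree at most $h\cdot er-h(h-1)=h\eta$.

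If $o_0<\dots<o_{h-1}$ are the vanishing orders of elements of $\Pi Z$ at $\theta_j$, then the Wronskian vanishes there to order at least $\sum_i(o_i-i)$. So we can choose $j$ with

$$\sum_i(o_i-i)\le h\eta/M.$$

The numbers $o_i-i$ are nonnegative and nondecreasing. For $u=\lceil h/2\rceil$, more than $h/2$ indices satisfy $i\ge u-1$. Hence $o_{u-1}\le u-1+2\eta/M$.

*Enlarging the space.* Let $t$ be the least integer with $te>o_{u-1}$. For $i<u$, choose $z_i\in Z$ such that $\Pi z_i$ has order $o_i$ at $\theta_j$. The functions $F_j^tz_i$ have distinct orders at $\theta_j$, all below $-ea_j$. Every element of $Z$ has order at least $-ea_j$ there. So adjoining these functions to $Z$, and adding $t$ to $a_j$, gives

$$h'=h+u\ge\tfrac32h,\qquad \eta'=\eta+te-u\le\Big(1+\frac2M\Big)\eta+e.$$

Thus $\eta'+eM/2\le(1+2/M)(\eta+eM/2)$. Since $1+2/M\le\exp(2/M)\le(3/2)^{5/M}$, the invariant (6) is preserved.

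The process stops because $h$ increases. It takes at least one step, so $r\ge1$. After the last step, $h\le2H$ and $\eta\le4H/3$. Hence $er<4H\le2(eM)^{M/(M-5)}$. ∎

It follows that the position $x$ is a ratio of two polynomials of low degree in the conjugates of the symbol. This is the counterpart of the closed formulas in [1], although the polynomials now depend on $f$. The decoder will only need their existence.

**Lemma 8.** *There are an integer $\rho\ge1$ with $e\rho\le D$, polynomials $A_0,B_0,\Phi$ with $B_0\mid\Phi$, and a finite set $\mathcal E$ of polynomials, all in $\mathbb F[Y_1,\dots,Y_M]$ and of degree at most $\rho$, such that:*

*(a) $\Phi(F)\neq0$, $A_0(F)=xB_0(F)$, and $E(F)=0$ for all $E\in\mathcal E$.*

*(b) Let $\mathcal R$ be a commutative $\mathbb F$-algebra, and let $P\in\mathcal R^M$ be a common zero of $\mathcal E$ with $\Phi(P)$ invertible. Then $P=F(\xi)$ for $\xi=A_0(P)/B_0(P)$.*

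*(c) For every integer $u\ge1$, the space $\{Q(F):\deg Q\le u\rho\}$ has dimension greater than $ue\rho/2$.*

*Proof.* Take $r,Z,\Pi$ from Lemma 7. Put $\beta=\lfloor\log_2e\rfloor+1$ and $\rho=(\beta+2)r$, so that $e\rho\le D$.

For $0\le a<\beta$, both $\Pi Z$ and $x^{2^a}\Pi Z$ lie in $\mathbb F[x]_{\le er+e}$. By Lemma 7 they intersect nontrivially. So there are $A_a,B_a$ of degree at most $r$ with $A_a(F)=x^{2^a}B_a(F)\ne0$. Put $\Phi=\prod_aB_a$.

For $0\le i\le e$, obtain $\Phi_i$ from this product by replacing $B_a$ with $A_a$ whenever the binary digit of $i$ in place $a$ is one. For $W=\sum_{i\le e}W_ix^i$, put $W^\sharp=\sum_iW_i\Phi_i$. Then $W^\sharp(F)=W(x)\Phi(F)$.

Write $F_j=N_j/(x-\theta_j)^e$, where $\deg N_j\le e$ and $N_j(\theta_j)\ne0$. Let $\mathcal E$ consist of

$$A_{a+1}B_a^2-B_{a+1}A_a^2\quad(0\le a<\beta-1),\qquad Y_j\big((x-\theta_j)^e\big)^\sharp-N_j^\sharp\quad(1\le j\le M).$$

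These have degree at most $\rho$, and (a) holds.

For (b), the first equations give $A_a(P)/B_a(P)=\xi^{2^a}$, and hence $W^\sharp(P)=W(\xi)\Phi(P)$. The second equations then give $P_j(\xi-\theta_j)^e=N_j(\xi)$. Since $N_j$ and $(x-\theta_j)^e$ are coprime, $\xi-\theta_j$ is invertible. So $P_j=F_j(\xi)$.

For (c), let $h=\dim Z$, so that $h-1\ge er/2$. The elements of $\Pi Z$ have $h$ different degrees. Products of $u(\beta+2)$ of them therefore have at least $u(\beta+2)(h-1)+1>ue\rho/2$ different degrees. ∎

**Lemma 9.** *Distinct codewords of Construction 2 have overlap at most $MD$.*

*Proof.* If one message is constant, the overlap is less than $k$. Suppose that $1\le\deg g\le\deg f=e$ and that the overlap exceeds $MD$. Apply Lemma 8 to $f$.

By (3), each $E(G)$ with $E\in\mathcal E$ has more than $MD$ zeros, so $E(G)=0$ by (5). Also by (5), $\Phi$ is nonzero at the point of some common symbol, so $\Phi(G)\ne0$. Lemma 8(b) with $\mathcal R=\mathbb F(x)$ gives $G=F(\xi)$ for a rational function $\xi$. Comparing degrees gives $\deg\xi=1$. Comparing poles shows that $\xi$ fixes all $M\ge3$ points $\theta_j$. Hence $\xi=x$ and $f=g$. ∎

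Next we separate the curve from the inserted symbols. For $S\subseteq K$, let $J_R$ be the space of polynomials over $\mathbb F$ of degree at most $R$ that vanish on $\iota(S)$. The relevant agreement condition is

$$\big|\{\delta\in\mathcal A:f(\alpha_\delta)\in S\}\big|>2M\sqrt{|S|D}+3MD.\tag{7}$$

**Lemma 10.** *If a nonconstant $f$ satisfies (7), then there are $R$ and $\delta\in\mathcal A$, with $P=F(\delta)\in\iota(S)$, such that:*

*(a) Every element of $J_R$ vanishes on $F$.*

*(b) $F'(\delta)$ is nonzero and spans the common kernel of the gradients $\nabla Q(P)$, $Q\in J_R$.*

*Proof.* Use the notation of Lemma 8. Let $\mathcal T$ be the set of points of $\iota(S)$ at which $\Phi$ is nonzero and some member of $\mathcal E$ is nonzero. Since $\mathbb F$ is infinite, some linear combination $E_0$ of $\mathcal E$ has no zero on $\mathcal T$. Put $u_0=\lceil2\sqrt{|S|/(e\rho)}\,\rceil$.

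We claim that some $\Psi$ of degree at most $u_0\rho$ vanishes on $\mathcal T$ but not on $F$. Suppose not. Let $V_u$ be the space of functions on $\mathcal T$ given by polynomials of degree at most $u\rho$. For $1\le u\le u_0$, the map $Q|_{\mathcal T}\mapsto Q(F)$ is then well defined on $V_u$. Its kernel contains $E_0V_{u-1}$, which has the same dimension as $V_{u-1}$. By Lemma 8(c),

$$\dim V_u>\dim V_{u-1}+ue\rho/2.$$

Summing gives $|S|\ge\dim V_{u_0}>e\rho u_0^2/4\ge|S|$, a contradiction.

Put $R=(u_0+2)\rho$. Then $MeR\le2M\sqrt{|S|D}+3MD$, so (5) and (7) give (a). They also give a $\delta$ for which $P=F(\delta)$ lies in $\iota(S)$ and $(\Psi\Phi)(P)\ne0$.

For every $E\in\mathcal E$, the product $\Psi\Phi E$ lies in $J_R$, by the definition of $\mathcal T$. Its gradient at $P$ is a nonzero multiple of $\nabla E(P)$. So if $v$ is in the common kernel, then $P+\tau v$ is a zero of $\mathcal E$ over $\mathbb F[\tau]/(\tau^2)$. By Lemma 8(a) and (b), $P+\tau v=F(\delta+\tau\xi_1)$ for some $\xi_1\in\mathbb F$. That is, $v=\xi_1F'(\delta)$.

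Conversely, $F'(\delta)$ lies in the kernel by (a). Differentiating $x=(A_0/B_0)(F(x))$ at $\delta$ shows that it is nonzero. ∎

Lemma 10 lets the decoder expand the curve as a power series at $P$. It remains to read off the message. Put $X_+=1/(\theta_2-\theta_1)$ and $X_-=1/(\theta_M-\theta_1)$. Note that $X_+\ne X_-$ and $X_-^p=1/(\theta_1-\theta_2)$.

**Lemma 11.** *Given the irreducible equation of $(F_1,F_2)$, one can compute in polynomial time at most $e$ polynomials, one of which is $f$.*

*Proof.* Obtain $f^\sigma$ by raising the coefficients of $f$ to the power $p$. Then $F_1=f(1/(x-\theta_1))$ and $F_2=f^\sigma(1/(x-\theta_2))$.

We first show that $K(F_1,F_2)=K(x)$. By Lüroth's theorem, $\mathbb F(F_1,F_2)=\mathbb F(w)$ for some $w$ of degree $\nu\ge1$. Since $F_1$ and $F_2$ each have a single pole, each of $\theta_1,\theta_2$ is a whole fibre of $w$. So we may take $w=((x-\theta_2)/(x-\theta_1))^\nu$. Then $f$ is a polynomial in $(X-X_+)^\nu$, and $f^\sigma$ is a polynomial in $(X-X_-^p)^\nu$. If $\nu\ge2$, then (2) gives $X_+=z(f)=X_-$, which is false. So $\nu=1$.

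Lemma 2 now supplies $u$ and $v$. Translate $T$ so that the pole of $v$ is at $0$. Then $T$ is a constant multiple of $(x-\theta_2)/(x-\theta_1)$, so

$$u(T)=f(X_++\kappa T),\qquad v(1/T)=f^\sigma(X_-^p+\kappa'^pT)$$

for unknown $\kappa,\kappa'\in K^*$. Taking $p$-th roots of the coefficients of $v(1/T)$ gives $\tilde u(T)=f(X_-+\kappa'T)$. Hence $\tilde u(T)=u(aT+b)$, with $a=\kappa'/\kappa$ and $b=(X_--X_+)/\kappa$.

The leading coefficients determine $a^e$, which leaves at most $e$ choices of $a$. Each choice determines $b=z(u)-az(\tilde u)$. For the correct one,

$$f(X)=u\Big(b\,\frac{X-X_+}{X_--X_+}\Big).\qquad∎$$

> **Algorithm 2.** *Input:* a set $S\subseteq K$.
>
> 1. Compute the reduced Gröbner basis of the ideal of $\iota(S)$ in a degree-compatible order. Let $\mathcal G_R$ be the set of its elements of degree at most $R$.
> 2. For each $R\le|S|$ and each $P\in\iota(S)$ at which the Jacobian of $\mathcal G_R$ has rank $M-1$:
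>    - Choose $M-1$ elements of $\mathcal G_R$ and an index $j$ such that their Jacobian at $P$, with column $j$ removed, is invertible.
>    - By Hensel lifting, compute modulo $t^{2k^2}$ their unique common zero $Y(t)\in K[[t]]^M$ with $Y(0)=P$ and $Y_j(t)=P_j+t$.
>    - Find a nonzero $Q\in K[U,V]$, of degree less than $k$ in each variable, with $Q(Y_1(t),Y_2(t))\equiv0\pmod{t^{2k^2}}$.
>    - Apply the procedure of Lemma 11 to each irreducible factor of $Q$, and collect the candidates.
> 3. Add the constants in $S$. Return the candidates of degree less than $k$ that satisfy (7).

**Theorem 3** (Formal). *Consider a code of Construction 2. Let $D=2\log_2(8k)(kM)^{M/(M-5)}$ and $L=\lceil10M^2D\rceil$.*

*(a) For every $S\subseteq K$, Algorithm 2 returns all messages satisfying (7), in time $\mathrm{poly}(|S|,k,M,\log p)$.*

*(b) If $L\le n$, the message can be recovered after any permutation and at most $n-L$ ins-del errors, in time $\mathrm{poly}(m,k,M,\log p)$.*

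*Proof.* (a) The time bound follows from Section III. Step 3 covers constants. Let $f$ be nonconstant and satisfy (7), and take $R$, $\delta$ and $P$ from Lemma 10.

Because the order is degree-compatible, $\mathcal G_R$ and $J_R$ generate the same ideal over $\mathbb F$. So the Jacobian of $\mathcal G_R$ at $P$ has rank $M-1$, and $F'(\delta)$ spans its kernel. Step 2 examines this pair, since $\mathcal G_R=\mathcal G_{|S|}$ when $R>|S|$.

The choice of $j$ forces $F_j'(\delta)\neq0$. Hence there is a series $x(t)=\delta+x_1t+\cdots$, with $x_1\ne0$, such that $F_j(x(t))=P_j+t$. By Lemma 10(a) and the uniqueness of the lift, $Y(t)=F(x(t))$.

Eliminating $x$ by a resultant shows that $F_1$ and $F_2$ satisfy an equation of degree at most $e$ in each variable. So a polynomial $Q$ as in Step 2 exists. For any such $Q$, the function $Q(F_1,F_2)$ has fewer than $2k^2$ poles with multiplicity, and it vanishes to order at least $2k^2$ at $\delta$. It is therefore zero. One factor of $Q$ is thus the irreducible equation of $(F_1,F_2)$, and Lemma 11 produces $f$.

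(b) Let $S$ be the set of received symbols. By (1), the transmitted codeword has at least $s\ge10M^2D$ entries in $S$, and $|S|\le2s$. Therefore

$$2M\sqrt{|S|D}+3MD\le\Big(\frac2{\sqrt5}+\frac1{20}\Big)s<s.$$

So Algorithm 2 lists the transmitted message. By Lemmas 1 and 9, it is the only listed message satisfying (1). ∎

Taking $M=6+\lceil5/\varepsilon\rceil$ and $p\le 2n$ gives $L=O_\varepsilon(k^{1+\varepsilon})$ and $|K|=n^{O(1/\varepsilon)}$, which is the informal statement. Taking $M=6+\lceil\log_2k\rceil$ instead gives $L=O(k\log^4k)$ over a field of size $n^{O(\log k)}$, still with polynomial-time construction and decoding.

## V. Conclusion

In characteristic greater than $2k-2$, the evaluation points of [4] can be decoded in dimension $k$ from $(2k-2)(2k-3)+1$ unordered symbols. No smaller number works for all instances of that construction. The points $1/(\delta-\gamma)$, in a constant-degree extension of a prime field, reduce the number to $O_\varepsilon(k^{1+\varepsilon})$. Two questions remain.

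1. **Constant rate.** Is the overlap in Construction 2 bounded by $O(k)$ for some fixed $M$? This would give explicit constant-rate RS codes over fields of polynomial size that withstand permutations and a constant fraction of ins-del errors.
2. **Small characteristic.** The Wronskian in Lemma 7 needs the characteristic to exceed the degrees involved. We do not know whether Theorem 3 has an analogue over binary fields.
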